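# Near-Optimal Approximate Minimization of Weighted Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that compresses a weighted tree automaton (WTA) almost as accurately as the best automaton with $k$ states. It returns a WTA with $O(k/\varepsilon^2)$ states whose $\ell_2$ error is at most $1+\varepsilon$ times the optimal $k$-state error, up to an arbitrarily small additive term. Neither the number of states nor the ratio depends on the input automaton, the alphabet, or the size of the trees. The running time is polynomial in the size of the input, in $1/\varepsilon$, in the number of digits of additive accuracy, and in the depth beyond which the input has negligible mass. In contrast, truncating the singular value decomposition of the Hankel matrix has an unbounded approximation ratio, for any fixed number of retained states. We also obtain an agnostic $\ell_2$ learning algorithm for WTA that makes no assumption on singular values.

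## 1 Introduction

Weighted tree automata (WTA) include probabilistic context-free grammars and their latent-variable refinements. The cost of parsing with these models grows quickly with the number of states, so one would like to replace a large automaton by a small one with nearly the same values. Rabusseau, Balle and Cohen (2016) approached this *approximate minimization* problem through a canonical form, the singular value tree automaton (SVTA), from which they delete the states with the smallest Hankel singular values; see also Balle and Rabusseau (2022). The error bound in the 2016 paper grows exponentially with the size of the tree, and it does not compare the output with other small automata. This leaves open a basic question: when a good small automaton exists, can one be found efficiently? We show that it can, if the number of states may exceed the target by a factor that depends only on the accuracy.

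The difficulty is that a WTA applies one transition tensor at every node of every tree. It corresponds to an orthogonal projector $P$ satisfying the quadratic constraint $P\preceq I\oplus(P\otimes P)$. Approximations that vary with the position in the tree therefore cannot simply be averaged into an automaton. Moreover, adding up the errors made at individual nodes can count a single tree exponentially many times. Section 2 sets up this point of view and states the main result. Section 3 describes the algorithm, which builds a depth-dependent approximation, converts it into a depth-independent fractional solution, and rounds that solution. Section 4 bounds the error, and Section 5 gives a comparison with SVTA truncation and an application to learning. The longer proofs are in the appendix.

For automata on strings, Balle, Panangaden and Precup (2019) bound the $\ell_2$ error of truncation by the discarded singular values, and Balle et al. (2021) solve the spectral-norm problem over a one-letter alphabet. The closest earlier result is due to Cedillo Vayson de Pradenne and Cotler (2026). They compress a matrix product state to bond dimension $K$ with squared error within a factor $(K+1)/(K+1-k)$ of the optimum for bond dimension $k$, and they extend their compression to tree tensor networks. Such networks have a fixed shape and a different tensor at each node, so as automata they need separate states for each edge. Our first step adapts their argument, which uses the singular value shrinkage of Frequent Directions (Ghashami et al., 2016). The remaining steps remove the dependence on position and are our main contribution. They borrow the use of the ellipsoid method in Papadimitriou and Roughgarden (2008), the invariant negative subspaces of Treil and Volberg (1994), and the contraction argument of Earle and Hamilton (1970). We know of no earlier efficient algorithm for WTA with a bounded approximation ratio and a number of states depending only on $k$.

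### 1.1 Notation

Spaces are real Hilbert spaces unless stated otherwise, and operators are bounded. We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean and operator norms, and $P_V$ for the orthogonal projector onto $V$. For $X\succeq0$ we put $\|u\|_X^2=\langle u,Xu\rangle$. Running time counts arithmetic operations on real numbers, and exact eigendecompositions and SVDs of finite matrices are assumed to have polynomial cost.

## 2 Approximate Minimization of WTA and Stable Subspaces

### 2.1 Weighted Tree Automata

Let $\mathfrak T$ be the set of full binary trees with leaves labelled in a finite alphabet $\Sigma$. Leaves have depth $0$. A WTA $A=\langle\alpha,\mathcal T,\{\omega_\sigma\}\rangle$ with $n$ states consists of vectors $\alpha,\omega_\sigma\in\mathbb R^n$ and a linear map $\mathcal T:\mathbb R^n\otimes\mathbb R^n\to\mathbb R^n$. It computes $f_A(t)=\alpha^\top\omega(t)$, where
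$$\omega(\sigma)=\omega_\sigma,\qquad \omega((t_1,t_2))=\mathcal T(\omega(t_1)\otimes\omega(t_2)).$$
For $f$ in $\mathcal H=\ell_2(\mathfrak T)$ we define
$$\mathrm{opt}_k(f)=\inf\{\|f-g\| : g\in\mathcal H\text{ is computed by a WTA with at most }k\text{ states}\}.$$

### 2.2 Stable Subspaces

A tree is a leaf or a pair of trees, so $\mathcal H=\mathbb R^\Sigma\oplus(\mathcal H\otimes\mathcal H)$. For a subspace $V$ and a linear map $X$, let
$$\Phi(V)=\mathbb R^\Sigma\oplus(V\otimes V),\qquad \Phi(X)=I_\Sigma\oplus(X\otimes X).$$
A tensor product written without a first summand is understood to vanish on $\mathbb R^\Sigma$. We put
$$L_W(X)=X\otimes W+W\otimes X,\qquad L=L_I.$$
Note that $L_W(X)=L_X(W)$ and
$$\Phi(M)-\Phi(M')=L_{(M+M')/2}(M-M').\tag{1}$$
The operator $\Phi^s(0)$ projects onto the trees of depth less than $s$.

A finite-dimensional subspace $U\subset\mathcal H$ is *stable* if $U\subset\Phi(U)$. If $g\in\mathcal H$ has a $k$-state WTA, then $g$ lies in a stable space of dimension at most $k$. Indeed, let $U$ be the span of the rows $u(t)=g(c[t])$ of its Hankel matrix, where $c$ ranges over contexts (trees with one hole). Each row is a linear function of $\omega(t)$, so $\dim U\le k$. The matrix $u((t_1,t_2))$ has its rows and columns in $U$, so $U$ is stable.

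Conversely, let $S:\mathcal H\to\mathbb R^N$ give the coordinates along an orthonormal basis of a stable space $U$. Then
$$S=J\,\Phi(S),\qquad\text{where } J=S\,\Phi(S)^\top \text{ and } JJ^\top=I.$$
The two blocks of $J$ are the terminal and transition weights of a WTA. We identify vectors of $U$ with their coordinates, and call $[X]=SXS^\top$ the *compression* of $X$ to $U$. Compressions satisfy
$$[\Phi(X)]=J\,\Phi([X])J^\top,\qquad [L_W(X)]=J\,L_{[W]}([X])J^\top.\tag{2}$$

The algorithm stores a list of vectors of $\mathcal H$, each given as an element of $\Phi(V)$, where $V$ is the span of its predecessors. We call linear combinations of such vectors *explicit*. Their inner products can be computed recursively in time polynomial in $|\Sigma|$ and the length of the list.

### 2.3 Near-Optimal Approximate Minimization

**Theorem 1.** *There is a deterministic algorithm that takes a WTA $A$ with $n$ states, integers $k\ge1$ and $d\ge0$, and numbers $\varepsilon,\eta\in(0,1)$, and returns a WTA $\hat A$ with $O(k/\varepsilon^2)$ states, where the implied constant is absolute. It runs in time polynomial in $n,|\Sigma|,k,d,1/\varepsilon$ and $\log(1/\eta)$. If $f=f_A$ is square summable and $\sum_{\mathrm{depth}(t)>d}f(t)^2\le\eta^2\|f\|^2$, then*
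$$\|f-f_{\hat A}\|\le(1+\varepsilon)\,\mathrm{opt}_k(f)+4\eta\|f\|.$$

The norm is taken over all trees, and $d$ affects only the running time. For an acyclic automaton one can take $d=n$. For the strongly convergent automata of Rabusseau et al. (2016), the tail mass decays geometrically by Theorem 4 of their arXiv version. In that case $d=O(\log(1/\eta))$, with a constant given by the convergence rate of their iteration for the Gram matrix.

## 3 Computing the Approximation

In this section $f$ is a unit vector supported on trees of depth at most $d$. We assume that it lies in an explicit stable space $U_0$ of dimension $N_0$. We fix $m=2d$, a tolerance $0<\zeta\le2^{-m-3}$, and integers $\ell_1\ge8k$ and $\ell_2\ge4\ell_1$. Polynomial time means polynomial in the size of the explicit data and in $d,\ell_2,\log(1/\zeta)$.

### 3.1 A Depth-Dependent Approximation

We first allow each level of the tree to have its own state space.

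**Theorem 2.** *One can compute in polynomial time explicit subspaces $V_0,\dots,V_m$ of dimension at most $\ell_1$ such that, with $V_i=\{0\}$ for $i>m$, we have $V_i\subset\Phi(V_{i+1})$ for all $i$, and*
$$\Big(1-\frac{4k}{\ell_1}\Big)\frac1{d+1}\sum_{j=0}^d\|f-P_{V_j}f\|^2\le\mathrm{opt}_k(f)^2+(m+1)N_0\zeta .$$

*Proof.* See Appendix B. ∎

The space $U=V_0+\dots+V_m$ is stable, but its dimension $N$ can grow with $d$. From now on $S$, $J$ and $[\,\cdot\,]$ refer to $U$. We will use the following finite-memory property:

**(FM)** If $\Theta(X)=X_0+J\,L_{W_0+cX}(X)J^\top$ for fixed symmetric matrices $X_0,W_0$ and a scalar $c$, then the iterate $\Theta^{m+1}$ is a constant map.

This holds because the restriction of the quadratic form $\Theta(X)$ to $V_i+\dots+V_m$ depends only on the restriction of $X$ to $V_{i+1}+\dots+V_m$.

### 3.2 Mixing Runs

A *run* is a sequence of operators on $\mathcal H$ of the form
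$$M_0=I,\qquad M_j=\Phi(M_{j-1})-D_j,\qquad 0\preceq D_j\preceq\Phi(M_{j-1}),$$
such that $\operatorname{rank}M_j\le\ell_2$ for $1\le j\le m+1$ and $D_j=0$ for $j>m+1$. Thus $D_j$ is what gets discarded at level $j$. A *mixture* is a probability distribution on finitely many runs, with expectation $\mathbb E$. Its *defect* is
$$D=\frac1T\,\mathbb E\sum_j D_j,\qquad T=3(m+1).$$
We look for a mixture whose defect is small on the directions that many of the spaces $V_i$ have in common.

**Theorem 3.** *Let $\beta=(m+1)\ell_1/\ell_2$. There is a mixture whose defect satisfies*
$$\Big\|\sum_{i=0}^m x_i\Big\|_D^2\le\sum_{i=0}^m\big(\beta\|x_i\|_D^2+\zeta\|x_i\|^2\big)\qquad\text{for all }x_i\in V_i.\tag{3}$$
*Its weights, and the matrices $[M_j],[D_j]$ of its runs for $j\le T$, can be computed in polynomial time.*

*Proof.* See Appendix C. ∎

### 3.3 A Fractional Automaton

We now charge the same defect at every node. The total charge $\sum_sL^s(D)$ can be exponentially large, so we discount the charge along each path by a weight $W$ on the subtrees hanging off that path. The next theorem is the central step. It finds a discount that keeps the total charge $X$ bounded by an absolute constant, yet is significant only where $X$ is itself significant.

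**Theorem 4.** *Given the weights and compressed runs of a mixture with defect $D$, one can compute in polynomial time symmetric matrices $X,W$ such that*
$$X=2[D]+J\,L_W(X)J^\top,\qquad 0\preceq X\preceq402\,I,\qquad \tfrac13I\preceq W\preceq I,\qquad I-W\preceq\tfrac1{30}X,$$
*and $X$ has at most $2\ell_2$ eigenvalues below $1/7$.*

*Proof.* See Appendix D. ∎

Let $\mathcal L(Y)=J\,L_W(Y)J^\top$ and $\nu=1/(m+1)$, and define
$$F=\sum_{s=0}^m(1+\nu)^s\,\mathcal L^s\big(14[D]+\zeta I\big).\tag{4}$$
The map $\mathcal L$ preserves $\preceq$, has norm at most $2$, and satisfies $\mathcal L^{m+1}=0$ by (FM). Hence $X=2\sum_{s\le m}\mathcal L^s([D])$. Since $(1+\nu)^m\le3$, we obtain $7X\preceq F\preceq 21X+I\preceq8500\,I$. So $F$ has at most $2\ell_2$ eigenvalues below $1$, and
$$F\succeq\zeta I+(1+\nu)J\,L_W(F)J^\top,\qquad \tfrac13I\preceq W\preceq I,\qquad I-W\preceq\tfrac1{200}F.\tag{5}$$
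We regard $F$ as a fractional version of the projector onto the complement of a small stable space.

### 3.4 Rounding

**Theorem 5.** *Let $F\succ0$ and $W$ satisfy (5), and let $r$ be the number of eigenvalues of $F$ below $1$. One can compute in polynomial time a WTA with at most $r$ states whose function $\hat f$ satisfies*
$$\|f-\hat f\|\le\|f-u\|+\sqrt2\,\|u\|_F+\sqrt{2\zeta}\qquad\text{for every }u\in U.$$

*Proof.* See Appendix E. ∎

Here $\|u\|_F^2=\langle u,Fu\rangle$, as in Section 1.1. The whole procedure is as follows.

> **Algorithm 1.** `MinimizeWTA`
>
> 1. Restrict $f_A$ to trees of depth at most $d$, and normalize it.
> 2. Compute $V_0,\dots,V_m$ (Theorem 2).
> 3. Compute a mixture satisfying (3) (Theorem 3).
> 4. Compute $W$ (Theorem 4) and then $F$ from (4).
> 5. Round $F$ (Theorem 5) and undo the normalization.

## 4 Approximation Error of the Algorithm

Let $g_j=P_{V_j}f$ for $0\le j\le d$. Their mean and variance are
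$$h=\frac1{d+1}\sum_jg_j\in U,\qquad v=\frac1{d+1}\sum_j\|g_j-h\|^2.$$
The charge on $h$ is only a small fraction of the variance.

**Theorem 6.** $\|h\|_F^2\le34000\,(\ell_1/\ell_2)\,v+2^{m+8}\zeta$.

*Proof.* See Appendix F. ∎

*Proof of Theorem 1.* First let $f$ be as in Section 3. Choose $\ell_1=\lceil8k/\varepsilon\rceil$ and $\ell_2=\lceil68000\,\ell_1/\varepsilon\rceil$. The output has at most $2\ell_2=O(k/\varepsilon^2)$ states. Theorem 2 gives
$$\|f-h\|^2+v=\frac1{d+1}\sum_j\|f-g_j\|^2\le(1+\varepsilon)\,\mathrm{opt}_k(f)^2+2(m+1)N_0\zeta .$$
Theorem 5 with $u=h$ and Theorem 6 give
$$\|f-\hat f\|\le\|f-h\|+\sqrt{\varepsilon v}+\sqrt{2^{m+9}\zeta}+\sqrt{2\zeta}.$$
By Cauchy–Schwarz, $\|f-h\|+\sqrt{\varepsilon v}\le\sqrt{1+\varepsilon}\,\sqrt{\|f-h\|^2+v}$. With $\zeta=2^{-m-12}\eta^2/N_0$ we conclude that
$$\|f-\hat f\|\le(1+\varepsilon)\,\mathrm{opt}_k(f)+\eta .$$

For a general input $f=f_A$, let $f_0$ be its restriction to depth at most $d$. It lies in the span $U_0$ of the functions $t\mapsto\omega(t)_i\,\mathbf 1[\mathrm{depth}(t)\le s]$ with $i\le n$ and $s\le d$. This space is explicit and stable, and $N_0\le n(d+1)$. If $f_0=0$ we return zero. Otherwise we apply the above to $f_0/\|f_0\|$ and rescale. Since $\|f-f_0\|\le\eta\|f\|$ and $\mathrm{opt}_k$ is $1$-Lipschitz, the error is at most
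$$\eta\|f\|+(1+\varepsilon)\big(\mathrm{opt}_k(f)+\eta\|f\|\big)+\eta\|f\|.\qquad∎$$

## 5 Comparison and Application

### 5.1 Comparison with SVTA Truncation

Keeping more singular values does not give a guarantee like Theorem 1.

**Proposition 1.** *For every $\hat n$ and $\theta>0$ there is a finitely supported $f$ with $\mathrm{opt}_1(f)\le\theta$ whose SVTA truncation to $\hat n$ states has error at least $1$.*

*Proof.* Let $\Sigma=\{a,b\}$, $t_0=a$ and $t_{i+1}=(t_i,t_i)$, and put $f=\mathbf 1_b+\theta\mathbf 1_{t_q}$. The function $\mathbf 1_b$ needs one state, so $\mathrm{opt}_1(f)\le\theta$.

The Hankel matrix is a direct sum of rank-one blocks. One is the row of the empty context, with singular value $\sqrt{1+\theta^2}$. The others are the columns $t_i$ for $i<q$, with singular values $\theta2^{(q-i)/2}$. For large $q$, the $\hat n$ largest are all of the second kind. The initial weights of an SVTA are multiples of the entries of its left singular vectors at the empty context. They vanish on all retained states, so the truncation computes zero. ∎

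### 5.2 Agnostic Learning

The guarantees for spectral learning of latent-variable grammars assume a correctly specified model and depend on its smallest singular values (Cohen et al., 2014). For $\ell_2$ error, neither is needed.

**Proposition 2.** *Let $p$ be any probability distribution on $\mathfrak T$. From $s$ independent samples one can compute a WTA with $O(k/\varepsilon^2)$ states whose function $\hat f$ satisfies, with probability at least $1-\delta$,*
$$\|p-\hat f\|\le(1+\varepsilon)\,\mathrm{opt}_k(p)+\frac{7+3\sqrt{\ln(1/\delta)}}{\sqrt s}.$$
*The running time is polynomial in $|\Sigma|$, $k$, $1/\varepsilon$ and the total size of the sample.*

*Proof.* The empirical distribution $\hat p$ is computed by a WTA with one state per distinct subtree in the sample. The expectation of $\|p-\hat p\|$ is at most $s^{-1/2}$, and changing one sample changes this norm by at most $\sqrt2/s$. By McDiarmid's inequality, $\|p-\hat p\|\le(1+\sqrt{\ln(1/\delta)})/\sqrt s$ with probability at least $1-\delta$. Apply Theorem 1 to $\hat p$ with $\eta=1/(2\sqrt s)$ and $d$ the largest depth in the sample, and use the triangle inequality. ∎

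## 6 Conclusion

We have shown that a WTA can be compressed efficiently to near-optimal $\ell_2$ error, with a number of states that depends only on the target $k$ and the accuracy $\varepsilon$. The result is theoretical: the constants are large, we have not analyzed bit complexity, and the output may take negative values even when the input is a distribution. It remains open whether $O(k/\varepsilon)$ states suffice, what ratio is attainable with exactly $k$ states, and whether a similar theorem holds for total variation distance.

## Appendix A. Two Lemmas

Symbols introduced inside a proof are local to that proof. The first lemma is the Frequent Directions shrinkage in operator form.

**Lemma 1.** *Let $M\succeq0$, let $\rho\succeq0$ have finite rank, and let $\ell\ge1$. There is an operator $D=\mathrm{Shrink}_\ell(M,\rho)$ with $0\preceq D\preceq M$ and $\operatorname{rank}(M-D)\le\ell$ that has the following property. If $\sum_cx_cx_c^\top\preceq\rho$ and the vectors $y_c$ lie in a common space $V$ of dimension at most $k$, then*
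$$\Big(\sum_c\langle x_c,Dy_c\rangle\Big)^2\le\frac k\ell\operatorname{tr}(\rho D)\sum_c\|y_c\|_D^2 .$$
*On any finite-dimensional space containing the range of $\rho$, the compression of $D$ is computable from those of $M$ and $\rho$.*

*Proof.* Take an eigendecomposition $M^{1/2}\rho M^{1/2}=\sum_i\lambda_iu_iu_i^\top$ with $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Let $\lambda=\lambda_{\ell+1}$ and define
$$M-D=M^{1/2}\sum_{\lambda_i>\lambda}\Big(1-\frac\lambda{\lambda_i}\Big)u_iu_i^\top M^{1/2}.$$
The order and rank conditions are clear. The nonzero eigenvalues of $D^{1/2}\rho D^{1/2}$ are the nonzero numbers among $\min(\lambda_i,\lambda)$. Its norm is therefore $\lambda\le\operatorname{tr}(\rho D)/\ell$.

Let $\Pi$ project onto $D^{1/2}V$. Then $\langle x_c,Dy_c\rangle=\langle\Pi D^{1/2}x_c,D^{1/2}y_c\rangle$ and $\sum_c\|\Pi D^{1/2}x_c\|^2\le k\lambda$. Cauchy–Schwarz gives the inequality.

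For the last claim, note that $M-D=M\rho^{1/2}\varphi(\rho^{1/2}M\rho^{1/2})\rho^{1/2}M$, where $\varphi(x)=\max(x-\lambda,0)/x^2$ and $\varphi(0)=0$. ∎

**Lemma 2.** *Let $\Lambda$ be a composition of $s$ maps of the form $L_W$ with $W\succeq0$. There are countably many operators $\partial_c$ on $\mathcal H$ such that*
$$\langle x,\Lambda(X)y\rangle=\sum_c\langle\partial_cx,X\partial_cy\rangle\qquad\text{for all }x,y,X.$$
*Moreover, $\partial_cV_0\subset V_s$ for any finite-dimensional spaces with $V_i\subset\Phi(V_{i+1})$ for $i<s$. In particular, each $\partial_c$ preserves every stable space.*

*Proof.* For $s=1$, write $W=\sum_tw_tw_t^\top$ with $w_t=W^{1/2}\mathbf 1_t$, and take the maps $I\otimes w_t^\top$ and $w_t^\top\otimes I$. They send $\Phi(V)$ into $V$. For general $s$, compose these maps. ∎

## Appendix B. Proof of Theorem 2

We construct operators $M_m,\dots,M_0$ of rank at most $\ell_1$ with $0\preceq M_i\preceq\Phi(M_{i+1})$, starting from $M_{m+1}=0$. Their ranges $V_i$ then satisfy $V_i\subset\Phi(V_{i+1})$.

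**One layer.** Fix $i$. For $0\preceq M'\preceq M\preceq I$, identity (1) gives $\Phi^s(M)-\Phi^s(M')=\Lambda_s(M-M')$, where
$$\Lambda_s=L_{W_{s-1}}\circ\dots\circ L_{W_0},\qquad W_r=\tfrac12\big(\Phi^r(M)+\Phi^r(M')\big).$$
Define $\rho(M,M')$ by
$$\operatorname{tr}\big(\rho(M,M')X\big)=\zeta\operatorname{tr}(P_{U_0}X)+\frac1{d+1}\sum_{j=0}^{\min(i,d)}\langle f,\Lambda_{i-j}(X)f\rangle .$$
By Lemma 2, this operator is supported on $U_0$, where its eigenvalues lie in $[\zeta,2^{m+1}]$. It is increasing in both arguments, and it is computable by applying (2) to $U_0$.

Start with $M=\Phi(M_{i+1})$ and repeat the following step. Let $D=\mathrm{Shrink}_{\ell_1}(M,\rho(M,M))$, and consider the nonincreasing function
$$a(\tau)=\operatorname{tr}\big(\rho(M,M-\tau D)\,D\big),\qquad 0\le\tau\le1 .$$

- If $a(1)\ge a(0)/4$, take $\tau=1$, set $M_i=M-D$, and end the layer.
- Otherwise, find $\tau$ with $a(0)/4\le a(\tau)\le a(0)/2$, and replace $M$ by $M'=M-\tau D$.

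Throughout, $M$ is supported on the explicit space $\Phi(V_{i+1})$.

**Running time.** The map $\Phi$ is $2$-Lipschitz on contractions, so $\rho(M,M-\tau D)$ is $4^m$-Lipschitz in $\tau$. Since $\operatorname{tr}(P_{U_0}D)\le a(0)/\zeta$, the function $a$ is $(4^ma(0)/\zeta)$-Lipschitz. Bisection therefore finds $\tau$ with $O(m+\log(1/\zeta))$ evaluations.

In a step that does not end the layer, $\rho(M',M')\preceq\rho(M,M')\preceq\rho(M,M)$, and the trace against $D$ drops by at least half. So on $U_0$ all eigenvalues of $\rho(M,M)^{-1}\rho(M',M')$ are at most $1$, and one is at most $1/2$. Thus $\det\rho(M,M)$ at least halves. Each layer has at most $N_0\log_2(2^{m+1}/\zeta)$ such steps.

**Error.** To a step in layer $i$ associate the operator
$$\Delta=\frac1{d+1}\sum_{j=0}^{\min(i,d)}\Lambda_{i-j}(\tau D)\succeq0 .$$
Summed over all steps of all layers, these telescope to
$$E=\frac1{d+1}\sum_{j=0}^d\big(\Phi^{m+1-j}(0)-M_j\big)\preceq I .$$
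Since $m+1-j>d$ and $M_j\preceq P_{V_j}$, we have $\|f\|_E^2\ge\frac1{d+1}\sum_j\|f-P_{V_j}f\|^2$.

Let $g\in\mathcal H$ have a $k$-state WTA. By Lemma 2, $\langle f,\Delta g\rangle=\tau\sum_c\langle x_c,Dy_c\rangle$, where $\sum_cx_cx_c^\top\preceq\rho(M,M-\tau D)\preceq\rho(M,M)$. The vectors $y_c$ lie in the stable space of $g$, and $\tau\sum_c\|y_c\|_D^2=\|g\|_\Delta^2$. Lemma 1 and $a(0)\le4a(\tau)$ give
$$\langle f,\Delta g\rangle^2\le\frac{4k}{\ell_1}\,\tau a(\tau)\,\|g\|_\Delta^2=\frac{4k}{\ell_1}\big(\|f\|_\Delta^2+\zeta\operatorname{tr}(P_{U_0}\tau D)\big)\|g\|_\Delta^2 .$$
Within one layer the operators $\tau D$ sum to at most $I$. Cauchy–Schwarz over all steps therefore yields $\langle f,Eg\rangle^2\le b\,\|g\|_E^2$, with $b=\frac{4k}{\ell_1}\big(\|f\|_E^2+(m+1)N_0\zeta\big)$. Hence
$$\|f-g\|^2\ge\|f\|_E^2-2\sqrt b\,\|g\|_E+\|g\|_E^2\ge\|f\|_E^2-b .$$
Taking the infimum over $g$ proves the theorem. ∎

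## Appendix C. Proof of Theorem 3

Let $p$ be the dimension of the external direct sum $V_0\oplus\dots\oplus V_m$. We may assume $p\geq1$. On this space, let $\Gamma(D)$ be the matrix of the quadratic form $\|\sum_ix_i\|_D^2-\beta\sum_i\|x_i\|_D^2$. It is linear in $D$, and its norm is at most $m+1$ for any defect. We need a mixture with $\Gamma(D)\preceq\zeta I$.

**An oracle.** For any $\Xi\succeq0$ we can find a run whose defect satisfies $\operatorname{tr}(\Xi\,\Gamma(D))\le0$. Write $\Xi=\sum_c\xi_c\xi_c^\top$ with $\xi_c=(x_{c,i})_i$. Put $x_c=\sum_ix_{c,i}\in U$ and $\rho=\sum_cx_cx_c^\top$, and take
$$D_j=\mathrm{Shrink}_{\ell_2}(\Phi(M_{j-1}),\rho),\qquad 1\le j\le m+1 .$$
The compressions of this run are computable by (2) and Lemma 1.

Fix $j$, and let $a=\operatorname{tr}(\rho D_j)$ and $b_i=\sum_c\|x_{c,i}\|_{D_j}^2$. Applying Lemma 1 to each $V_i$ gives
$$a=\sum_i\sum_c\langle x_c,D_jx_{c,i}\rangle\le\sum_i\sqrt{(\ell_1/\ell_2)\,a\,b_i}\le\Big(\beta a\sum_ib_i\Big)^{1/2}.$$
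So $a\le\beta\sum_ib_i$, which says that $\operatorname{tr}(\Xi\,\Gamma(D_j))\le0$. Summing over $j$ proves the claim.

**Combining the answers.** We use two standard facts about the ellipsoid method (Grötschel et al., 1988). In dimension $q$, each cut reduces the volume by a factor at least $e^{1/(2q+2)}$. Also, a convex Lipschitz function with computable values and subgradients can be minimized on a simplex in time polynomial in the dimension and in the logarithm of the ratio of Lipschitz constant to accuracy.

Run the method on symmetric $p\times p$ matrices, starting from the unit Frobenius ball. If the center $\Xi$ violates $\Xi\succeq0$ or $\operatorname{tr}\Xi\le1$, cut with a violated linear constraint. Otherwise call the oracle, obtain a matrix $\Gamma_a$, and cut with the constraint $\operatorname{tr}(\,\cdot\,\Gamma_a)\ge0$. (If $\Gamma_a=0$, that run already suffices.) Stop when the volume is less than that of a ball of radius $r=\zeta/(8p(m+1))$. This takes polynomially many steps.

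Suppose some $\Xi^*\succeq0$ of trace one had $\operatorname{tr}(\Xi^*\Gamma_a)>\zeta/2$ for all collected $a$. Every point within distance $r$ of $\Xi^*/2+rI$ equals $\Xi^*/2$ plus a positive semidefinite matrix of trace at most $2rp$. All these points satisfy every constraint used, which contradicts the volume bound.

By the minimax theorem, some convex combination of the $\Gamma_a$ therefore has largest eigenvalue at most $\zeta/2$. Minimizing the largest eigenvalue over the simplex to accuracy $\zeta/2$ gives the mixture. ∎

## Appendix D. Proof of Theorem 4

We work with operators on $\mathcal H$ and compress only at the end. For each run let $Q_j=I-M_j$. Then $Q_0=0$, $0\preceq Q_j\preceq I$, and $Q_{j+1}=D_{j+1}+L(Q_j)-Q_j\otimes Q_j$. For $m\le s\le T$ put
$$B_s=\frac1T\,\mathbb E\sum_{j=1}^sQ_j,\qquad K_s=\frac1T\,\mathbb E\sum_{j=1}^sQ_j\otimes Q_j .$$
We have $0\preceq B_s\preceq I$, and for $m\le s<T$,
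$$B_{s+1}=D+L(B_s)-K_s,\qquad 0\preceq K_s\preceq B_s\otimes I,\qquad K_s\preceq I\otimes B_s.\tag{6}$$

Fix the constants
$$z=400,\qquad\gamma=0.6/z,\qquad\lambda=10/z,\qquad\mu=1/16 .$$
Let $\chi(x)=x/(1-\mu x)$ and $\psi(x)=2x-\chi(x)$. On $[0,1]$ we have $\frac{14}{15}x\le\psi(x)\le x$. Applying $\psi$ replaces the correlated term $K_s$ in (6) by a product.

**Lemma 3.** *For $m\le s<T$, we have $\psi(B_{s+1})\preceq2D+L(\psi(B_s))-\mu\,B_s\otimes B_s$.*

*Proof.* Drop the index $s$. Let $x=B\otimes I$ and $y=I\otimes B$, which commute, and let $G=(I-\mu(x+y))^{-1}\preceq\frac87I$. Since $D\succeq0$ and inversion reverses order,
$$(I-\mu B_{s+1})^{-1}\succeq(G^{-1}+\mu K)^{-1}\succeq G-\mu\,GKG .$$
Subtracting $I$ and dividing by $\mu$ gives $\chi(B_{s+1})\succeq\chi(x+y)-GKG$.

The power series of $\chi$ has nonnegative coefficients, so $\chi(x+y)\succeq\chi(x)+\chi(y)+2\mu xy$. Next we use $G=I+\mu G(x+y)$, together with $K\preceq y$ and $K\preceq x$:
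$$GKG\preceq2K+4\mu^2G(xKx+yKy)G\preceq2K+4\mu^2G^2(x^2y+xy^2)\preceq2K+\mu xy .$$
The last step holds because $8\mu(8/7)^2\le1$. Hence
$$\chi(B_{s+1})\succeq L(\chi(B))+\mu B\otimes B-2K .$$
Subtract this from $2B_{s+1}=2D+2L(B)-2K$. ∎

Now define
$$X_m=B_m,\qquad W_s=I-\gamma X_s-\lambda B_s,\qquad X_{s+1}=2D+L_{W_s}(X_s).$$

**Lemma 4.** *For $m\le s\le T$, we have $\psi(B_s)\preceq X_s\preceq2B_s+zI$.*

*Proof.* The claim holds for $s=m$. Assume it for some $s<T$ and drop the index. Then $\frac{14}{15}B\preceq X\preceq402I$, and so $0.37I\preceq W\preceq I$.

*Lower bound.* Let $Y=\psi(B)$, so that $0\preceq Y\preceq B$. By bilinearity and symmetry,
$$L_W(X)=L_{W-\gamma Y}(X-Y)+L(Y)-L_{\gamma Y+\lambda B}(Y)\succeq L(Y)-2(\gamma+\lambda)B\otimes B,$$
where we used $W-\gamma Y\succeq0$ and $X-Y\succeq0$. Since $2(\gamma+\lambda)\le\mu$, Lemma 3 gives $X_{s+1}\succeq\psi(B_{s+1})$.

*Upper bound.* Let $Z=X-2B$ and $R=zI-Z\succeq0$. By (6), we must prove positivity of
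$$R'=zI+2B_{s+1}-X_{s+1}=zI-L(Z)+2\gamma X\otimes X+\lambda L_B(X)-2K .$$
This operator is block diagonal and equals $zI$ on $\mathbb R^\Sigma$. On $\mathcal H\otimes\mathcal H$ we have $z(zI-L(Z))=R\otimes R-Z\otimes Z$. Also, $B\preceq\frac{15}{14}X$ gives
$$Z\otimes Z=X\otimes X-2L_B(X)+2L_B(B)\preceq X\otimes X+L_B(X).$$
Therefore
$$zR'\succeq R\otimes R+0.2\,X\otimes X+9L_B(X)-2zK.\tag{7}$$

To bound $K$, note that $R+X\succeq zI$. Put $E_1=(R+X)^{-1}R$ and $E_2=(R+X)^{-1}X$. Then
$$E_1^\top E_1\preceq z^{-1}R(R+X)^{-1}R\preceq R/z,$$
and likewise $E_2^\top E_2\preceq X/z$. Since $E_1+E_2=I$,
$$I\otimes I=E_1\otimes E_1+E_2\otimes I+I\otimes E_2-E_2\otimes E_2 .$$
Split a vector into these four terms and apply Cauchy–Schwarz in the seminorm of $Q\otimes Q$. For any $0\preceq Q\preceq I$ this gives
$$Q\otimes Q\preceq\frac4{z^2}(R\otimes R+X\otimes X)+\frac4zL_Q(X).$$
Sum over the $Q_j$ with the weights defining $K$, whose total is at most $1$. We get
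$$2zK\preceq0.02\,(R\otimes R+X\otimes X)+8L_B(X).$$
Together with (7), this shows $R'\succeq0$. ∎

We can now finish the proof of the theorem. By (FM), $[\Phi^{m+1}(M)]=[\Phi^{m+1}(I)]=I$ for every symmetric $M$. Hence $[Q_j]=0$ for $j\ge2m+2$, and $[B_s]$ equals a fixed matrix $\bar B$ for all $s\ge2m+1$. For these $s$ we have $[X_{s+1}]=\Theta([X_s])$, where
$$\Theta(Y)=2[D]+J\,L_{I-\gamma Y-\lambda\bar B}(Y)J^\top .$$
By (FM) again, $X=[X_T]$ equals $\Theta^{m+1}(0)$ and is a fixed point of $\Theta$. In particular, it is computable in polynomial time.

Put $W=I-\gamma X-\lambda\bar B$. Lemma 4 gives $\frac{14}{15}\bar B\preceq X\preceq402I$. It follows that $\frac13I\preceq W\preceq I$ and $I-W\preceq(\gamma+\frac{15}{14}\lambda)X\preceq X/30$.

Finally, $\bar B\succeq\frac13(I-\bar M)$, where $\bar M=\frac1{m+1}\mathbb E\sum_{j=1}^{m+1}[M_j]\succeq0$ has trace at most $\ell_2$. So $\bar M$ has at most $2\ell_2$ eigenvalues above $1/2$. Hence $X$ has at most $2\ell_2$ eigenvalues below $\frac{14}{15}\cdot\frac16$, and this number exceeds $1/7$. ∎

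## Appendix E. Proof of Theorem 5

We parametrize a family of good subspaces by the unit ball of a space of operators. A fixed point of a holomorphic self-map of this ball will be a stable member of the family.

**Normalization.** One of the $N+1$ intervals $(2^{-(i+1)/(N+1)},2^{-i/(N+1)}]$, $0\le i\le N$, contains no eigenvalue of $F$. After multiplying $F$ by a number in $[1,2]$, we may therefore assume that it has no eigenvalue in $(2^{-1/(N+1)},1]$. This preserves (5), does not increase $r$, and accounts for the factor $\sqrt2$ in the theorem. If now $r=0$, the zero function suffices, so assume $r\ge1$.

If $0\preceq Y\preceq Y_1$ and $Y\preceq Y_2$ with $Y_1,Y_2\succ0$, then $Y^{1/2}Y_i^{-1}Y^{1/2}\preceq I$ for $i=1,2$. Hence $Y\preceq(\frac19Y_1^{-1}+\frac89Y_2^{-1})^{-1}$. Apply this with $Y=I-W$, $Y_1=F/200$ and $Y_2=\frac23I$. It gives
$$W\succeq w(F),\qquad w(x)=\max(1-x/8,\ 1/4).$$
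Let $\phi(x,y)=xw(y)+yw(x)$ and $F_2=\frac\zeta2I_\Sigma\oplus\phi(F\otimes I,I\otimes F)$. By (5), $F\succeq(1+\nu)JF_2J^\top$. Equivalently, $(1+\nu)J^\top F^{-1}J\preceq F_2^{-1}$, and so
$$(1+\nu)\,S^\top F^{-1}S\preceq\Phi(S)^\top F_2^{-1}\Phi(S).\tag{8}$$

**Two indefinite forms.** Let $\mathcal H_+\subset U$ be spanned by the eigenvectors of $F$ with eigenvalue below $1$. Let $\mathcal H_-$ be its orthogonal complement in $\mathcal H$, and let $P_\pm$ be the corresponding projectors. Write $o(x)=x/(1-x)$ and $e(x)=1-1/x$.

Define $O=o(F)$ on $\mathcal H_+$. By the normalization, $\|O\|\le2(N+1)$. Define $E$ on $\mathcal H_-$ to be $e(F)$ on $U\cap\mathcal H_-$ and $I$ on $U^\perp$. It is invertible, and $0\prec E\preceq I$. With $a=O^{-1/2}P_+$ and $b=E^{1/2}P_-$,
$$S^\top F^{-1}S-I=a^\top a-b^\top b.\tag{9}$$

There is a second decomposition $\mathcal H=\Phi(\mathcal H_+)\oplus\mathcal H'$, where
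$$\mathcal H'=(\mathcal H_-\otimes\mathcal H_+)\oplus(\mathcal H_+\otimes\mathcal H_-)\oplus(\mathcal H_-\otimes\mathcal H_-).$$
On $\Phi(\mathcal H_+)$ and $\mathcal H'$ respectively, define
$$O_2=\tfrac\zeta2I_\Sigma\oplus\big(O\otimes I+I\otimes O+\tfrac74O\otimes O\big),$$
$$E_2=\big(E\otimes(I+O/8)^{-1}\big)\oplus\big((I+O/8)^{-1}\otimes E\big)\oplus\tfrac23(E\otimes E).$$
Put $a_2=O_2^{-1/2}P_{\Phi(\mathcal H_+)}$ and $b_2=E_2^{1/2}P_{\mathcal H'}$.

**Lemma 5.** *For all $\xi\in\mathcal H$, we have $(1+\nu)\|a\xi\|^2+\|b_2\xi\|^2\le\|a_2\xi\|^2+\|b\xi\|^2$.*

*Proof.* By (8), (9) and $S^\top F^{-1}S\succeq a^\top a$, it suffices to prove
$$\Phi(S)^\top F_2^{-1}\Phi(S)-I\preceq O_2^{-1}\oplus(-E_2).$$
Extend an orthonormal eigenbasis of $F$ to one of $\mathcal H$. Both sides are diagonal in the basis formed by the leaves and the tensor products of these vectors. On leaves the inequality reads $2/\zeta-1\le2/\zeta$. On $\Phi(U)^\perp$ it follows from $E_2\preceq I$. It remains to consider pairs of eigenvalues $x,y$ of $F$. Write $\phi=\phi(x,y)$; the left side is then $1/\phi-1=-e(\phi)$.

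*Case $x,y<1$.* Here $\phi=x+y-xy/4$, and the entry of $O_2$ is $\phi/((1-x)(1-y))$. The claim becomes $1-\phi\le(1-x)(1-y)$, which holds.

*Case $x>1>y$, and symmetrically.* Let $\theta=1-y/8$. Then $\phi\ge x\theta+y/4\ge1+(x-1)\theta$. Hence
$$e(\phi)\ge\theta\,e(x)\ge\frac{e(x)}{1+o(y)/8}.$$

*Case $x,y>1$.* We have $xw(y)\ge w(y)+(x-1)/4$ and $w(x)+(x-1)/4\ge\max(3,x)/4$, and the same with $x,y$ exchanged. So $\phi\ge s/2$, where $s=\frac12(\max(3,x)+\max(3,y))\ge3$. Since $e$ is increasing and concave,
$$e(\phi)\ge1-\frac2s=e(s)^2-\frac1{s^2}\ge\frac34e(s)^2\ge\frac23e(x)e(y).\qquad∎$$

**A ball of good subspaces.** Complexify all spaces, and let $\mathcal B$ be the open unit ball of operators $\kappa:\mathcal H_-\to\mathcal H_+$. For $\kappa\in\mathcal B$ put
$$\tilde\kappa=O^{1/2}\kappa E^{1/2},\qquad R_\kappa=P_+-\tilde\kappa P_-:\mathcal H\to\mathcal H_+ .$$
Then $\ker R_\kappa=\ker(a-\kappa b)$. For real $\kappa$, let $V_\kappa=(\ker R_\kappa)^\perp$, which has dimension $r$.

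If $\xi\perp V_\kappa$, then $\|a\xi\|\le\|b\xi\|$, so $\|S\xi\|_{F^{-1}}\le\|\xi\|$ by (9). Thus $|\langle u,\xi\rangle|\le\|u\|_F\|\xi\|$ for $u\in U$. This proves
$$\operatorname{dist}(u,V_\kappa)\le\|u\|_F\qquad\text{for all }u\in U.\tag{10}$$

**A self-map of the ball.** We have $\Phi(R_\kappa)=P_{\Phi(\mathcal H_+)}-\tilde\kappa_2P_{\mathcal H'}$, where
$$\tilde\kappa_2=\big[\,\tilde\kappa\otimes I,\ \ I\otimes\tilde\kappa,\ \ -\tilde\kappa\otimes\tilde\kappa\,\big].$$
Put $\kappa_2=O_2^{-1/2}\tilde\kappa_2E_2^{-1/2}$, so that $\ker\Phi(R_\kappa)=\ker(a_2-\kappa_2b_2)$. From $\tilde\kappa E^{-1}\tilde\kappa^*\preceq\|\kappa\|^2O$ we get
$$\tilde\kappa_2E_2^{-1}\tilde\kappa_2^*\preceq\|\kappa\|^2\Big(O\otimes(I+O/8)+(I+O/8)\otimes O+\tfrac32O\otimes O\Big)\preceq\|\kappa\|^2O_2 .$$
Hence $\|\kappa_2\|\le\|\kappa\|<1$.

Let $\vartheta=(1+\nu)^{-1/2}$. By Lemma 5, the rule $(a_2\xi,b\xi)\mapsto(\vartheta^{-1}a\xi,b_2\xi)$ defines a contraction on a subspace of $\Phi(\mathcal H_+)\oplus\mathcal H_-$. Extend it by continuity, and by zero on the orthogonal complement, to a real contraction
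$$C=(C_{ij})_{i,j=1,2}:\Phi(\mathcal H_+)\oplus\mathcal H_-\to\mathcal H_+\oplus\mathcal H'.$$
Consider the usual linear fractional expression
$$\Psi(\kappa)=\vartheta\big(C_{12}+C_{11}\kappa_2(I-C_{21}\kappa_2)^{-1}C_{22}\big).$$
Since $\kappa_2$ is a polynomial in $\kappa$, the map $\Psi$ is holomorphic on $\mathcal B$. It sends real operators to real operators.

For $y\in\mathcal H_-$, let $q$ be the unique solution of $q=C_{21}\kappa_2q+C_{22}y$. Then
$$C(\kappa_2q,y)=(\vartheta^{-1}\Psi(\kappa)y,\ q).$$
Comparing norms gives $\|\Psi(\kappa)\|\le\vartheta$. Moreover, if $a_2\xi=\kappa_2b_2\xi$, then $q=b_2\xi$ is the solution for $y=b\xi$, and so $a\xi=\Psi(\kappa)b\xi$. Thus $\ker\Phi(R_\kappa)\subset\ker R_{\Psi(\kappa)}$. For real $\kappa$ this means
$$V_{\Psi(\kappa)}\subset\Phi(V_\kappa).\tag{11}$$

**Convergence.** We follow Earle and Hamilton (1970), keeping track of the rate. Let $|y|_\kappa$ be the supremum of $|\varphi'(\kappa)y|$ over holomorphic maps $\varphi$ from $\mathcal B$ to the unit disc. The Hahn–Banach theorem and Cauchy's estimate give
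$$\|y\|\le|y|_\kappa\le\|y\|/(1-\|\kappa\|).$$
By the chain rule, holomorphic self-maps of $\mathcal B$ do not increase this metric.

Let $c=(1-\vartheta)/2\ge\nu/8$. For fixed $\kappa$, the map $\Psi+c(\Psi-\Psi(\kappa))$ sends $\mathcal B$ into itself, because $\vartheta+2c\vartheta<1$. Its value at $\kappa$ is $\Psi(\kappa)$, and its derivative there is $(1+c)\Psi'(\kappa)$. Therefore
$$|\Psi'(\kappa)y|_{\Psi(\kappa)}\le|y|_\kappa/(1+c).$$
Integrating the derivative of $\Psi^j$ along the segment from $0$ to $\Psi(0)$ gives
$$\|\Psi^{j+1}(0)-\Psi^j(0)\|\le(1+c)^{-j}/(1-\vartheta).$$
So after polynomially many iterations we reach a real $\kappa=\Psi^j(0)$ with
$$\|R_\kappa-R_{\Psi(\kappa)}\|\le2^{-d-1}\zeta .$$

Each iteration is a finite computation. Suppose $\kappa$ vanishes on the complement of an explicit stable space $U'\supset U$. Viewed as operators on $\mathcal H$, all of $a,b,a_2,b_2$ commute with $P_{\Phi(U')}$. Hence $C$ is block diagonal with respect to $\Phi(U')$ and its complement. Since $\kappa_2$ vanishes on that complement, so does $\Psi(\kappa)$, and it can be computed inside $\Phi(U')$. Adding its $r$ rows to $U'$ gives an explicit stable space for the next iteration.

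**The automaton.** Write $R=R_\kappa$ and $V=V_\kappa$. We have $RR^\top\succeq I$, and $\hat S=(RR^\top)^{-1/2}R$ gives orthonormal coordinates on $V$. Let $\hat J=\hat S\,\Phi(\hat S)^\top$, which is a contraction. By (11),
$$\|\hat S-\hat J\Phi(\hat S)\|=\big\|(RR^\top)^{-1/2}(R-R_{\Psi(\kappa)})(I-P_{\Phi(V)})\big\|\le2^{-d-1}\zeta .$$

Take the blocks of $\hat J$ as terminal and transition weights, and let $\hat\omega(t)\in\mathbb R^r$ be the resulting state vectors. The maps $\Omega_0=0$ and $\Omega_{s+1}=\hat J\Phi(\Omega_s)$ are contractions. They send $\mathbf 1_t$ to $\hat\omega(t)$ when $\mathrm{depth}(t)<s$, and to $0$ otherwise. So $\Omega:\mathbf 1_t\mapsto\hat\omega(t)$ extends to a contraction on $\mathcal H$.

The numbers $\epsilon_s=\|\hat S\,\Phi^s(0)-\Omega_s\|$ satisfy $\epsilon_0=0$ and $\epsilon_{s+1}\le2^{-d-1}\zeta+2\epsilon_s$. As $f$ is a unit vector supported on depth at most $d$, we get $\|\hat Sf-\Omega f\|\le\zeta$.

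Choose the initial vector $\Omega f=\Omega_{d+1}f$, whose entries are inner products of explicit vectors. The automaton then computes $\hat f=\Omega^\top\Omega f$. Since $0\preceq I-\Omega^\top\Omega\preceq I$,
$$\|f-\hat f\|^2\le1-\|\Omega f\|^2\le1-\|\hat Sf\|^2+2\zeta=\operatorname{dist}(f,V)^2+2\zeta .$$
By (10), $\operatorname{dist}(f,V)\le\|f-u\|+\|u\|_F$ for all $u\in U$. Undoing the normalization of $F$ completes the proof. ∎

## Appendix F. Proof of Theorem 6

Extend $W$ by zero to an operator on $\mathcal H$. By (2), $\mathcal L^s([D])=[L_W^s(D)]$. Fix $s\le m$, and let $\partial_c$ be the operators given by Lemma 2 for $L_W^s$. Then $\partial_cg_j\in V_{j+s}$, which is $\{0\}$ when $j+s>m$. Also $\sum_c\|\partial_cg_j\|^2\le2^s$.

Apply (3) with $x_{j+s}=\partial_cg_j$ for $0\le j\le d$, and with all other $x_i$ equal to zero. Sum over $c$ and divide by $(d+1)^2$. With $\delta=2\ell_1/\ell_2\ge\beta/(d+1)$, this gives
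$$\|h\|^2_{\mathcal L^s([D])}\le\frac\delta{d+1}\sum_j\|g_j\|^2_{\mathcal L^s([D])}+2^s\zeta .$$
Combine these inequalities with the coefficients in (4). Using $\|h\|^2_{\mathcal L^s(I)}\le2^s$ and $(1+\nu)^s\le3$, we obtain
$$\|h\|_F^2\le\frac\delta{d+1}\sum_j\|g_j\|_F^2+45\cdot2^{m+1}\zeta .$$
Since $h$ is the mean of the $g_j$ and $F\preceq8500I$,
$$\frac1{d+1}\sum_j\|g_j\|_F^2=\|h\|_F^2+\frac1{d+1}\sum_j\|g_j-h\|_F^2\le\|h\|_F^2+8500\,v .$$
As $\delta\le1/2$, we conclude that $\|h\|_F^2\le17000\,\delta v+2^{m+8}\zeta$. ∎
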